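# Undecidability of Fidelity Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The fidelities between all pairs in a tuple of quantum states form a matrix, from which multivariate quantities such as the average pairwise fidelity are computed. For pure states and for commuting states, the possible matrices are described by finitely many polynomial inequalities. We show that no effective description exists for mixed states of arbitrary finite dimension. Our main result is that there is a fixed number $r$ such that, for the Uhlmann fidelities of $r$ states, (i) no algorithm decides whether a given rational matrix occurs, (ii) no algorithm enumerates the valid linear inequalities, and (iii) the dimension needed to reproduce every such matrix to accuracy $1/m$ is bounded by no computable function of $m$. When the number of states may grow, we obtain analogous statements at a fixed accuracy, for every $z$-fidelity with $1/2\le z<\infty$. We also show that the supremum of the average pairwise $z$-fidelity under prescribed orthogonality relations is uncomputable, and that some linear inequality between Uhlmann fidelities holds for all density operators but fails for states on a $C^*$-algebra. These results rest on the theorem $\mathrm{MIP}^*=\mathrm{RE}$. Independently of that theorem, we prove that the set of Uhlmann fidelity matrices of sixteen or more states is not closed.

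## 1 Introduction

To understand a measure of similarity, one needs to know how its values on different pairs of objects constrain one another. For Euclidean distance, Schoenberg's criterion answers this with a single semi-definite condition [Sch35]. For the Uhlmann fidelity [Uhl76], some constraints are familiar, such as the triangle inequality for the Bures distance. Matrices of fidelities have also been studied in connection with the Holevo information [FMRŻ12], and constraints on overlaps serve as witnesses of coherence and dimension [GB20].

Nuradha, Mishra, Leditzky, and Wilde [NMLW24] began a systematic study of fidelities of many states. Their proposals include the average pairwise $z$-fidelities, which are linear functions of a fidelity matrix, and a multivariate fidelity defined by a semi-definite program (SDP). They proved a chain of dimension-independent inequalities between these quantities. This raises the question of whether all dimension-independent laws of fidelity can be found, for instance by a hierarchy of SDPs.

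We prove that they cannot, even for a fixed number of states. Our starting point is the inequality $F^2\le F_H$ between the Uhlmann and Holevo fidelities, which underlies the last link of the chain in [NMLW24]. Tuples that saturate it on suitable pairs are rigid enough to encode arbitrary polynomial equations in unitary operators.

### 1.1 Classical and quantum fidelity matrices

For $z\in[1/2,\infty)$, the $z$-fidelity and the average pairwise $z$-fidelity are

$$
F_z(\rho,\sigma):=\big\|\rho^{1/4z}\sigma^{1/4z}\big\|_{2z}^{2z},\qquad
F_z(\rho_1,\dots,\rho_r):=\frac{2}{r(r-1)}\sum_{i<j}F_z(\rho_i,\rho_j).
$$

The Uhlmann fidelity is $F:=F_{1/2}$, and the Holevo fidelity is $F_H:=F_1$.

Any $r$ pure states span a space of dimension at most $r$. By Carathéodory's theorem, the fidelity matrix of $r$ commuting states can be reproduced in dimension $r(r+1)/2$. In both cases the possible Uhlmann fidelity matrices therefore form a compact semialgebraic set, and membership is decidable.

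Holevo fidelity matrices are Gram matrices of the operators $\sqrt{\rho_i}$. They form the unit-diagonal part of the completely positive semi-definite cone, which is known to encode quantum colourings and Bell correlations [LP15, SV17]. That cone inherits non-closure from [Slo19, DPP19] and undecidability from [Slo19, JNV+20].

This argument does not pass directly to the Uhlmann fidelity, which is a trace norm and has no such Gram representation. One might try to specify only the fidelities of commuting pairs, where $F=F_H$. However, all such data are reproduced by pure states, namely the canonical purifications. An encoding must therefore specify fidelities of non-commuting pairs.

### 1.2 Contributions

First, we show that two orthogonal $k$-tuples whose squared fidelities form a doubly stochastic matrix have the same sum, with error bounds independent of dimension (Lemma 3.4). We use this to encode quantum $3$-colourings by fidelities equal to $0$ or $1/\sqrt3$. The result is undecidability at a fixed accuracy, with a growing number of states, for every $z\in[1/2,\infty)$ (Theorem 4.3). Optimizing the average pairwise $z$-fidelity under orthogonality constraints is then uncomputable (Corollary 4.4). The hardness of quantum colouring comes from earlier work [JNV+20, Ji13, Har24, CM24], and the case $z=1$ is close to the known results just recalled.

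Next, we encode polynomial equations in unitaries by Uhlmann fidelities, with the coefficients carried by the values of the fidelities (Theorem 5.2). We then construct one system of equations that three numbers program to describe any graph (Proposition 5.3). Together these give the main result, Theorem 5.4: for a fixed, sufficiently large number of states, the set of Uhlmann fidelity matrices cannot be computed to arbitrary accuracy.

Lastly, we prove non-closure for $r\ge16$ (Theorem 6.1), and we separate density operators from states on $C^*$-algebras, the setting of Uhlmann's original definition (Theorem 6.2). Both results concern the Uhlmann fidelity. We do not optimize the number of states in Theorem 5.4, and the accuracy in Theorem 4.3 is not explicit.

The closest precedent for Theorem 5.4 is due to Fu, Miller, and Slofstra [FMS21], who proved that exact membership is undecidable for Bell correlations of constant size. Undecidability of exact membership does not by itself exclude computable approximation, which Theorem 5.4 does. Regev and Vidick [RV20] proved exponential dimension lower bounds for the trace norm at inverse-polynomial accuracy. Lebedeva and Petrunin [LP27] proved undecidability for finite subsets of CAT(0) spaces.

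### 1.3 Paper organization

Section 2 collects background, and Section 3 introduces fidelity matrices and the rigidity lemma. Sections 4 and 5 treat fixed accuracy and a fixed number of states, respectively. Section 6 concerns limits of fidelity matrices, and Section 7 lists open questions. The longer proofs are in Appendix A.

## 2 Notations and background

Hilbert spaces are finite-dimensional unless stated otherwise. We write $|X|:=(X^\dagger X)^{1/2}$ and $\langle X,Y\rangle:=\operatorname{Tr}[X^\dagger Y]$. A PVM is a POVM consisting of projections.

The $z$-fidelities decrease with $z$ [LT15]. They also satisfy

$$
F^{2z}\le F_z\le F,\qquad\text{and}\qquad F_z\le F^{2-2z}F_H^{2z-1}\quad\text{for }\tfrac12\le z\le1. \tag{2.1}
$$

The first inequality is Hölder's inequality applied to $\rho^{1/2q}(\rho^{1/2p}\sigma^{1/2p})\sigma^{1/2q}$, where $p=2z$ and $1/p+1/q=1$. The last is the three-lines theorem for $w\mapsto\rho^{w/2}\sigma^{w/2}$, with the trace norm on $\operatorname{Re}w=1$ and the Hilbert–Schmidt norm on $\operatorname{Re}w=1/2$. In particular, $F^2\le F_H\le F$.

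By [BK02], any finite tuple of states $(\rho_s)_s$ admits a POVM $(M_s)_s$ with

$$
\sum_s\operatorname{Tr}[\rho_s(I-M_s)]\le\sum_{s\ne t}F(\rho_s,\rho_t). \tag{2.2}
$$

A *tracial algebra* is a unital $C^*$-algebra with a faithful tracial state $\tau$. A *colouring* of a graph $G$ in such an algebra assigns a PVM $(P^v_s)_{s\in\mathbb Z_3}$ to each vertex, so that $P^u_sP^v_s=0$ whenever $u\sim v$. A *matrix colouring* is a colouring in a matrix algebra $M_d$.

A *strategy* for $G$ consists of a bipartite pure state, written as a matrix $\Psi$ with $\|\Psi\|_2=1$, and three-outcome POVMs $M^v,N^v$ for the two players. On questions $u,v$, the answers $s,t$ have probability $\operatorname{Tr}[\Psi^\dagger M^u_s\Psi N^v_t]$. It is a *$\delta$-strategy* if $\Pr[s\ne t]\le\delta$ whenever $u=v$, and $\Pr[s=t]\le\delta$ whenever $u\sim v$.

**Theorem 2.1 (Hardness of quantum colouring).** *There are a rational $\delta_0>0$ and an algorithm that maps each Turing machine $\mathsf M$ to a graph $G_{\mathsf M}$ with the following properties. If $\mathsf M$ halts, then $G_{\mathsf M}$ has a matrix colouring. Otherwise, $G_{\mathsf M}$ has no $\delta_0$-strategy.*

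This is a worst-case form of a result of Culf and Mastel [CM24]. We derive it from $\mathrm{MIP}^*=\mathrm{RE}$ in Appendix A.1.

We also use two standard facts. The set of non-halting machines is not recursively enumerable. The solvability of finitely many polynomial equations and inequalities with real algebraic coefficients is decidable, by Tarski's theorem.

## 3 Fidelity matrices and their properties

**Definition 3.1 (Fidelity matrices).** Let $\mathcal F^z_r$ be the set of matrices $[F_z(\rho_i,\rho_j)]_{i,j=1}^r$, where the states act on a common space of any finite dimension. The distance between matrices is the largest absolute difference of entries. Let $d_z(r,\varepsilon)$ be the least $d$ such that every element of $\mathcal F^z_r$ is within $\varepsilon$ of one arising in dimension $d$. It is finite for $\varepsilon>0$ because $\mathcal F_r^z$ is totally bounded. We omit $z$ when $z=1/2$.

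**Definition 3.2 (Tables).** A *table* $T$ of size $r$ prescribes values for some pairs $i<j$. An *$\varepsilon$-realization* is a tuple of states whose fidelities on those pairs are within $\varepsilon$ of the prescribed values. A table with a $0$-realization is *realizable*.

**Proposition 3.3 (Convexity and rational points).** *The set $\mathcal F^z_r$ is convex. For every positive integer $m$, each of its elements is within $1/m$ of an element whose entries are multiples of $1/(mr)$.*

*Proof.* Convexity follows by taking direct sums. Every symmetric matrix $L$ with unit diagonal and off-diagonal entries in $[0,1/r]$ is a classical fidelity matrix: give distributions $i$ and $j$ a shared outcome of probability $L_{ij}$, and put the remaining mass of each distribution on an outcome of its own. Given $K\in\mathcal F_r^z$, choose $L$ so that $(1-1/m)K+L/m$ has entries of the required form. ∎

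Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$ at a rate depending only on $z$ and the tuple length $k$. We write $X\approx Y$ for $\|X-Y\|_2=o(1)$.

**Lemma 3.4 (Rigidity).** *Let $(\rho_s)_s$ be $k$ states with pairwise Uhlmann fidelities $o(1)$.*

*(i) Suppose that $\Omega\ge0$, $\|\Omega\|_2=1$, and $k^{-1/2}\sum_s\langle\Omega,\sqrt{\rho_s}\rangle\ge1-o(1)$. Then there is a POVM $(M_s)_s$ with*

$$
\sqrt k\,M_s\Omega\approx\sqrt{\rho_s}\approx\sqrt k\,\Omega M_s,\qquad M_s^2\Omega\approx M_s\Omega. \tag{3.1}
$$

*(ii) Let $(\sigma_b)_b$ be another $k$ states with pairwise fidelities $o(1)$, and suppose that $\frac1k\sum_{s,b}F(\rho_s,\sigma_b)^2\ge1-o(1)$. Then $\sum_s\sqrt{\rho_s}\approx\sum_b\sqrt{\sigma_b}$, and (i) applies to both tuples with $\Omega$ the normalization of $\sum_b\sqrt{\sigma_b}$.*

*If the hypotheses hold without error, so do the conclusions.*

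*Proof.* Since $F_H\le F$, we have $\|\sum_s\sqrt{\rho_s}\|_2^2=k+o(1)$. The hypothesis of (i) therefore gives $\sqrt k\,\Omega\approx\sum_s\sqrt{\rho_s}$. The POVM in (2.2) satisfies $M_s\sqrt{\rho_t}\approx\delta_{st}\sqrt{\rho_t}$, and (3.1) follows.

For (ii), the inequality $F^2\le F_H$ gives

$$
\Big\langle\sum_s\sqrt{\rho_s},\sum_b\sqrt{\sigma_b}\Big\rangle\ge\sum_{s,b}F(\rho_s,\sigma_b)^2\ge k-o(1).
$$

Both sums have squared norm $k+o(1)$, so they are close. ∎

## 4 Undecidability at fixed accuracy

### 4.1 Colouring tables

**Definition 4.1 (Colouring table).** Let $G$ have $n$ vertices. Put $\kappa=3$ if $z=1/2$, and $\kappa=1$ if $z>1/2$. The table $T_z(G)$ involves $3n$ states $\rho^v_s$ and $\kappa$ reference states $\sigma_b$. It prescribes

- the value $0$ for $(\rho^v_s,\rho^v_t)$ with $s\neq t$, for $(\rho^u_s,\rho^v_s)$ with $u\sim v$, and for distinct reference states;
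- the value $1/\sqrt3$ for every pair $(\rho^v_s,\sigma_b)$.

**Proposition 4.2 (Tables and colourings).** *Fix $z\in[1/2,\infty)$.*

*(i) If $G$ has a matrix colouring, then $T_z(G)$ is realizable.*

*(ii) For every $\delta>0$ there is $\varepsilon>0$, independent of $G$ and $d$, such that an $\varepsilon$-realization of $T_z(G)$ in dimension $d$ yields a $\delta$-strategy of local dimension $d$.*

*Proof.* (i) Given a colouring in $M_d$, define

$$
V^v_s:=\sum_{t\in\mathbb Z_3}|t\rangle\langle t|\otimes P^v_{s+t},\qquad Q_b:=|\phi_b\rangle\langle\phi_b|\otimes I, \tag{4.1}
$$

where $(\phi_b)_b$ is the Fourier basis of $\mathbb C^3$. These PVMs consist of projections of rank $d$, and $V^u_sV^v_s=0$ on edges. They are mutually unbiased in the sense of [TFR+21]:

$$
Q_bV^v_sQ_b=\tfrac13Q_b,\qquad V^v_sQ_bV^v_s=\tfrac13V^v_s. \tag{4.2}
$$

Take $\rho^v_s=V^v_s/d$. For $z=1/2$, take $\sigma_b=Q_b/d$, so that $F(\rho^v_s,\sigma_b)=\|V^v_sQ_b\|_1/d=1/\sqrt3$. For $z>1/2$, take the maximally mixed reference state.

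(ii) By (2.1), every pair with prescribed value zero has $F_H\le F=o(1)$. We claim that Lemma 3.4(i) applies to all triples $(\rho^v_s)_s$ with the same $\Omega$. For $z=1/2$, this is Lemma 3.4(ii).

For $z>1/2$, take $\Omega=\sqrt\sigma$. We need $F_H(\rho^v_s,\sigma)\ge1/\sqrt3-o(1)$, which for $z\ge1$ follows from $F_z\le F_H$. For the remaining values, fix a purification of $\sigma$ and use Uhlmann's theorem to choose optimal purifications of the three states $\rho^v_s$. These are orthonormal up to $o(1)$, so

$$
\sum_sF(\rho^v_s,\sigma)^2\le1+o(1). \tag{4.3}
$$

Since $F\ge F_z$, each of these three fidelities equals $1/\sqrt3+o(1)$. The last inequality in (2.1) now gives the required bound on $F_H$.

Let both players use the POVMs $M^v$ from the lemma, with $\Psi=\Omega$. By (3.1),

$$
\operatorname{Tr}[\Omega M^u_s\Omega M^v_t]=\tfrac13F_H(\rho^u_s,\rho^v_t)+o(1).
$$

Every losing pair of answers corresponds to a zero of the table, and thus has probability $o(1)$. ∎

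### 4.2 Consequences for $z$-fidelities

**Theorem 4.3 (Undecidability at fixed accuracy).** *For every $z\in[1/2,\infty)$ there is $\varepsilon_z>0$ for which the following hold, with $r$ as part of the input.*

*(i) No algorithm distinguishes rational matrices in $\mathcal F^z_r$ from rational matrices at distance greater than $\varepsilon_z$ from $\mathcal F^z_r$.*

*(ii) No algorithm computes $h(w):=\sup\sum_{i<j}w_{ij}F_z(\rho_i,\rho_j)$ to within $\varepsilon_z$, given rational weights with $\sum_{i<j}|w_{ij}|\le1$.*

*(iii) No computable function of $r$ bounds $d_z(r,\varepsilon_z)$.*

*Proof.* Choose $\varepsilon_z=1/m$ so that Proposition 4.2(ii) holds with $\delta=\delta_0$ and $\varepsilon=4\varepsilon_z$. Put $T=T_z(G_{\mathsf M})$. If $\mathsf M$ halts, $T$ is realizable. Otherwise it has no $4\varepsilon_z$-realization.

(i) Consider the finitely many matrices whose entries are multiples of $1/(mr)$ in $[0,1]$ and that match $T$ to within $\varepsilon_z$. If $\mathsf M$ halts, one of them belongs to $\mathcal F_r^z$ by Proposition 3.3. Otherwise, all are at distance at least $3\varepsilon_z$. An algorithm as in (i) would reject all of them exactly when $\mathsf M$ does not halt. The non-halting machines would then be enumerable.

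(ii) Consider weights supported on the prescribed pairs. If $\mathsf M$ halts, then $w\cdot T-h(w)\le0$ for all $w$. Otherwise, convex separation gives a rational $w$ with $\|w\|_1\le 1$ and $w\cdot T-h(w)>3\varepsilon_z$. Searching for a computed gap above $2\varepsilon_z$ would again enumerate the non-halting machines.

(iii) Given a computable bound $d(r)$, the machine halts exactly when $G_{\mathsf M}$ has a $\delta_0$-strategy of local dimension $d(r)$. This is decidable by Tarski's theorem, a contradiction. ∎

**Corollary 4.4 (Average pairwise fidelity under orthogonality constraints).** *Fix $z\in[1/2,\infty)$. No algorithm, given a graph $\Gamma$ on $\{1,\dots,r\}$ and an integer $m\ge1$, computes*

$$
\sup\{F_z(\rho_1,\dots,\rho_r):\rho_i\rho_j=0\text{ for all edges }ij\text{ of }\Gamma\}
$$

*to within $1/m$.*

*Proof.* Let $\mu(G)$ be the supremum of $\sum_{v,s,b}F_z(\rho^v_s,\sigma_b)$ subject to the zeros of $T_z(G)$. For exactly orthogonal triples, (4.3) holds without error. Hence $\mu(G)\le\sqrt3\,n\kappa$, with equality exactly when $T_z(G)$ has $\varepsilon$-realizations for all $\varepsilon>0$. For $G=G_{\mathsf M}$, the inequality is strict exactly when $\mathsf M$ does not halt. Thus $\mu$ cannot be computed to arbitrary accuracy.

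Replace each reference state by a group of $N$ states, and require states in different groups to be orthogonal. The supremum of the sum of all pairwise fidelities then lies in the interval

$$
\kappa\binom N2+N\mu(G)+\Big[0,\binom{3n}2\Big].
$$

The lower bound follows by making the states in each group equal. The upper bound follows by splitting the reference states into $N$ sets, each containing one state from every group. Taking $N$ large, an algorithm as in the statement would compute $\mu$. ∎

**Remark 4.5 (Multivariate SDP fidelity).** The SDP fidelity of [NMLW24] is the maximum of $\frac1{r(r-1)}\sum_{i\ne j}\operatorname{Tr}X_{ij}$ over positive semi-definite block matrices with $X_{ii}=\rho_i$. Its supremum under the constraints of Corollary 4.4 is the value of the SDP

$$
\frac1{r(r-1)}\max\Big\{\sum_{i\ne j}K_{ij}:K\ge0,\ K_{ii}=1,\ K_{ij}=0\text{ on edges of }\Gamma\Big\}.
$$

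Indeed, $[\operatorname{Tr}X_{ij}]$ is feasible here, and every feasible $K$ is attained by pure states.

**Remark 4.6 (Coarse accuracy).** We have $0\le F-F_H\le F-F^2\le1/4$. Applying the Johnson–Lindenstrauss lemma to the canonical purifications gives $d(r,\varepsilon)=O(\log r)$ for each $\varepsilon>1/4$. The required dimension thus passes from logarithmic to uncomputably large between two constant accuracies.

## 5 Undecidability for a fixed number of states

From here on, all fidelities are Uhlmann fidelities. In Section 4, the graph determined which entries of the table were prescribed. We now store it in the values of the entries.

### 5.1 Encoding operator equations

**Definition 5.1 (Systems).** A *system* has finitely many unitary unknowns, a constant $\mathbf 1$ denoting the identity, and finitely many equations of the forms

$$
gh=f\qquad\text{and}\qquad\sum_ba_bg_b=0,
$$

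where the $a_b$ are nonnegative rationals, not all zero. It also has a distinguished unknown $g_*$, the equation $g_*^2=\mathbf 1$, and a rational threshold $t\in[0,1]$.

A *solution* in a tracial algebra satisfies the equations and $\tau(e)\ge t$, where $e:=(I-g_*)/2$. A *tight matrix solution* is a solution in some $M_d$ with $\tau(e)=t$. The *shape* of a system consists of all its data except the values of the $a_b$ and $t$.

Polynomial equations with rational coefficients can be brought to this form. One introduces unknowns for inverses, for monomials, and for their negatives, the last by equations $g+g'=0$. A projection is written as $(I-g)/2$ with $g^2=\mathbf 1$. An operator between $0$ and $I$ is written as $(2I+h+h^\dagger)/4$, which for matrices is no restriction.

**Theorem 5.2 (Fidelities encode operator equations).** *An algorithm maps each system $\Sigma$ to a table $T(\Sigma)$ with real algebraic entries, whose size depends only on the shape of $\Sigma$, such that the following hold.*

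*(i) If $\Sigma$ has a tight matrix solution, then $T(\Sigma)$ is realizable.*

*(ii) If $T(\Sigma)$ has $\varepsilon$-realizations for all $\varepsilon>0$, then $\Sigma$ has a solution in a tracial algebra $\mathcal N$ with the following property. Every graph with a colouring in $p\mathcal Np$, for a nonzero projection $p\in\mathcal N$, has $\delta$-strategies for all $\delta>0$.*

*Proof.* See Appendix A.2. ∎

Multiplication is encoded there by a unitary version of the von Staudt and Dowling constructions, which Kühne and Yashfe [KY22] used for undecidability results on matroids.

### 5.2 A programmable system

We store a graph in the digits of a number, a device familiar from analog computation [SS95]. Let $G$ have vertices $0,\dots,n-1$, and put $N=n(n+1)$. Write $j\in\mathbb Z_N$ as $j=x+(n+1)y$, with $0\le x\le n$ and $0\le y<n$. Define

$$
i_j:=\begin{cases}0&x=n,\\1&x=y,\\2&x\sim y,\\3&\text{otherwise,}\end{cases}
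\qquad
\theta_j:=\sum_{m\ge0}\frac{2i_{j+m}}{7^{m+1}}\in\mathbb Q\cap[0,1].
$$

The system $\Sigma(G)$ has as unknowns unitaries $X,Y$, an operator $0\le D\le I$, a projection $e$, and PVMs $(B_i)_{i=0}^3$, $(P_s)_{s\in\mathbb Z_3}$, and $(Q_s)_{s\in\mathbb Z_3}$. Its conditions are, for all $i$ and $s$,

$$
[X,Y]=[Y,P_s]=[D,B_i]=[D,P_s]=[D,Q_s]=0, \tag{5.1}
$$

$$
X^\dagger DX=7D-2\sum_i iB_i, \tag{5.2}
$$

$$
(I-B_0)(X^\dagger Q_sX-Q_s)=0,\qquad B_1(P_s-Q_s)=0,\qquad B_2P_sQ_s=0, \tag{5.3}
$$

$$
De=\theta_0e,\qquad DYe=\theta_{n+1}Ye,\qquad\tau(e)\ge1/N. \tag{5.4}
$$

The unitary $X$ steps through the adjacency matrix of $G$, and $Y$ advances by one row. Equation (5.2) reads the next digit, and (5.3) imposes the constraint that the digit names.

Only the three numbers in (5.4) depend on $G$. Expanding the equations without collecting terms therefore gives a system whose shape is the same for every graph.

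**Proposition 5.3 (One shape for all graphs).** *If $G$ has a matrix colouring, then $\Sigma(G)$ has a tight matrix solution. Every solution of $\Sigma(G)$ in a tracial algebra $\mathcal N$ yields a colouring of $G$ in $e\mathcal Ne$.*

*Proof.* See Appendix A.3. ∎

### 5.3 Main theorem

**Theorem 5.4 (Undecidability for a fixed number of states).** *There is an integer $r_0$ such that, for each fixed $r\ge r_0$, the following hold.*

*(i) Membership of rational matrices in $\mathcal F_r$ is undecidable, and so is membership in its closure.*

*(ii) The set of rational inequalities $\sum_{i<j}w_{ij}F(\rho_i,\rho_j)\le w_0$ valid for all $r$-tuples of states is not recursively enumerable.*

*(iii) No computable function of $m$ bounds $d(r,1/m)$.*

*Proof.* Put $T_{\mathsf M}:=T(\Sigma(G_{\mathsf M}))$. Its size $r_0$ does not depend on $\mathsf M$. For $r>r_0$, add unconstrained states. By Theorem 2.1, Theorem 5.2, and Proposition 5.3, this table is realizable if $\mathsf M$ halts, and otherwise has no $\varepsilon$-realization for some $\varepsilon>0$.

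Each of the following conditions is therefore equivalent to $\mathsf M$ not halting.

(a) For some $m$, no element of $\mathcal F_r$ whose entries are multiples of $1/(mr)$ matches $T_{\mathsf M}$ to within $1/m$. This uses Proposition 3.3, and it also holds with the closure in place of $\mathcal F_r$.

(b) Some valid rational inequality on the prescribed pairs is violated by $T_{\mathsf M}$. This uses convex separation.

(c) For some $m$, the table has no $1/m$-realization in dimension $d'(m)$. Here $d'$ is any function with $d'(m)\ge d(r,1/m)$.

If (i), (ii), or (iii) failed, then (a), (b), or (c), respectively, would give an enumeration of the non-halting machines. For (c), use Tarski's theorem and the fact that $F$ is semialgebraic in each dimension. ∎

By (ii), no computable hierarchy of SDP upper bounds converges to the optimal constant in every linear fidelity inequality for $r_0$ states. Likewise, every sound, recursively axiomatized proof system fails to prove some true inequality of this kind.

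Theorems 4.3 and 5.4 cannot be merged. When both $r$ and the accuracy are fixed, a finite net answers every approximate question.

## 6 Limits of fidelity matrices

**Theorem 6.1 (Non-closure).** *For $r\ge16$, the set $\mathcal F_r$ is neither closed nor semialgebraic.*

*Proof.* See Appendix A.4. As in [DPP19], the obstruction comes from five projections that sum to a scalar. ∎

For states $\varphi,\psi$ on a unital $C^*$-algebra, the fidelity is the supremum of $|\langle\xi|\eta\rangle|$ over all representations and vectors $\xi,\eta$ inducing the two states [Uhl76].

**Theorem 6.2 (Density operators and general states).** *For some $r$, there is a rational linear inequality between the fidelities of $r$ states that holds for density operators on every Hilbert space and fails for states on some unital $C^*$-algebra.*

*Proof.* See Appendix A.5. ∎

## 7 Concluding remarks and future directions

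Each Uhlmann fidelity is the value of an SDP, but the constraints among sufficiently many of them have no effective description. The proof combines the rigidity of doubly stochastic squared fidelities with the ability of a few real numbers to program operator equations. Several questions remain.

1. What is the least $r$ for which $\mathcal F_r$ is not closed, and the least $r$ for which Theorem 5.4 holds?
2. At what accuracy does $d(r,\varepsilon)$ cease to have a computable bound in $r$? Our results place this threshold in $(0,1/4]$.
3. Does Theorem 5.4 hold for $z>1/2$? Do our results extend to the log-Euclidean and geometric fidelities, whose vanishing does not imply orthogonality?
4. Is there a single rational linear combination of fidelities whose supremum is an uncomputable real number?

## Appendix A (Proofs)

### A.1 Proof of Theorem 2.1 (Hardness of quantum colouring)

The argument uses the long code [BGS98] and Fourier analysis on powers of a triangle [ADFS04]. Step 2 is a statement about quantum polymorphisms, as studied in [CJM25].

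By [JNV+20], one can compute from $\mathsf M$ a two-player game with the following properties. The game has disjoint question sets, an answer set $A$, and a winning set $W_{xy}\subseteq A\times A$ for each pair $xy$ asked with positive probability.

- If $\mathsf M$ halts, there are PVMs $P^x,P^y$ on one finite-dimensional space that commute for every asked pair and satisfy $P^x_aP^y_b=0$ for $(a,b)\notin W_{xy}$. This is the value-one projective, consistent, commuting strategy of [JNV+20], restricted to the support of its reduced state.
- Otherwise, every finite-dimensional strategy wins with probability at most $1/2$.

**The graph.** If some $W_{xy}$ is empty, then $\mathsf M$ does not halt, and we output $K_4$. Otherwise, call each question and each asked pair a *label*, with alphabet $A$ or $W_{xy}$, respectively. The vertices are pairs $(\ell,f)$, where $f$ maps the alphabet of $\ell$ to $\mathbb Z_3$.

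Join $(\ell,f)$ to $(\ell,g)$ when $f-g$ is nowhere zero. With $\pi_1,\pi_2$ the coordinate maps on $W_{xy}$, join $(x,f)$ to $(xy,g)$ when $f\pi_1-g$ is nowhere zero. Do the same for $y$ and $\pi_2$.

If $\mathsf M$ halts, put $P^{xy}_{(a,b)}=P^x_aP^y_b$. The projections $\sum_{a:f(a)=s}P^\ell_a$ then form a matrix colouring.

**Soundness.** Suppose that the graph has a $\delta$-strategy, which we may take to be projective by Naimark dilation. Here $o(1)$ and $\approx$ refer to $\delta\to0$ and are uniform in the game. Let $\zeta=e^{2\pi i/3}$, $U_v=\sum_s\zeta^sM^v_s$, and $U'_v=\sum_s\zeta^sN^v_s$. Then

$$
U_v\Psi\approx\Psi U'_v,\qquad\operatorname{Re}\langle U_u\Psi,U_v\Psi\rangle=-\tfrac12+o(1)\quad(u\sim v), \tag{A.1}
$$

and the same holds for the adjoint unitaries. This excludes $K_4$, on which $\|\sum_vU_v\Psi\|_2^2$ would be $-2+o(1)$. On a triangle, it gives $\sum_vU_v\Psi\approx0$ and $\sum_vU_v^\dagger\Psi\approx0$.

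*Step 1: Fourier concentration.* Fix a label and put $\widehat U_\alpha=\mathbb E_f\,\zeta^{-\alpha\cdot f}U_f$. Averaging (A.1) over all edges within that label gives

$$
\sum_\alpha(-\tfrac12)^{|\operatorname{supp}\alpha|}\|\widehat U_\alpha\Psi\|_2^2=-\tfrac12+o(1).
$$

The squared norms sum to one, and $(-1/2)^m\ge-1/8$ for $m\ne1$. Therefore

$$
\sum_{|\operatorname{supp}\alpha|=1}\|\widehat U_\alpha\Psi\|_2^2=1-o(1). \tag{A.2}
$$

*Step 2: A multiplication rule.* We claim that, within each label and uniformly in $f,h$,

$$
U_{f+h}\Psi\approx U_fU_0^\dagger U_h\Psi. \tag{A.3}
$$

The four functions factor through $(f,h)$, so it suffices to treat the fixed alphabet $\mathbb Z_3^2$. By (A.1), the state $Z\mapsto\langle\Psi,Z\Psi\rangle$ is tracial up to $o(1)$ on each fixed word in the $U_f$. By compactness of the state space, it suffices to prove $U_{f+h}=U_fU_0^\dagger U_h$ for an exact colouring of this fixed graph in a tracial algebra.

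In such a colouring, adjacent PVMs $P,Q$ commute [Ji13]. Indeed, for $s\ne s'$, the product $P_sQ_tP_{s'}$ vanishes for $t=s,s'$, and hence also for the third value of $t$.

By the exact form of Step 1, $U_f=\sum_{a,\eta=\pm1}\zeta^{\eta f(a)}T_{a,\eta}$ for some elements $T_{a,\eta}$. For nowhere-zero $g$, take Fourier coefficients in $f$ of $[U_f,U_{f+g}]=0$. This gives

$$
(\zeta^{\eta'g(b)}-\zeta^{\eta g(a)})[T_{a,\eta},T_{b,\eta'}]=0\quad(a\ne b),\qquad
\sum_a(\zeta^{-g(a)}-\zeta^{g(a)})[T_{a,1},T_{a,-1}]=0.
$$

Varying $g$ shows that all these commutators vanish. The $U_f$ thus generate a commutative algebra, whose characters are classical $3$-colourings of a categorical power of $K_3$. Each such colouring has the form $f\mapsto\pm f(a)+c$ [GL74], and so satisfies the required identity.

*Step 3: Decoding.* The vertices $(x,f)$ and $(xy,f\pi_1)$ each form a triangle with $(xy,f\pi_1+1)$ and $(xy,f\pi_1-1)$. Their unitaries therefore agree on $\Psi$ up to $o(1)$, as do their adjoints. The same holds for $y$.

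Put $B^x_f=(U^x_0)^\dagger U^x_f$ and $C^y_h=(U'^{\,y}_0)^\dagger U'^{\,y}_h$. Applying (A.3) twice and using (A.1), we obtain

$$
U^{xy}_{g+f\pi_1+h\pi_2}\Psi\approx U^{xy}_gB^x_f\Psi C^y_h .
$$

Take Fourier coefficients in $(g,f,h)$ at $(\beta,\alpha,\gamma)=(\eta\delta_{(a,b)},\eta\delta_a,\eta\delta_b)$, where $(a,b)\in W_{xy}$, $\eta=\pm1$, and $\delta_a$ is the indicator of $a$. Bessel's inequality gives

$$
\sum_{(a,b),\eta}\big\|\widehat U^{xy}_\beta\Psi-\widehat U^{xy}_\beta\widehat B^x_\alpha\Psi\widehat C^y_\gamma\big\|_2^2=o(1).
$$

Since $\widehat U^{xy}_\beta$ is a contraction, (A.2) implies

$$
\sum_{(a,b)\in W_{xy},\,\eta}\big\|\widehat B^x_{\eta\delta_a}\Psi\widehat C^y_{\eta\delta_b}\big\|_2^2\ge1-o(1).
$$

By Parseval's identity, $((\widehat B^x_\alpha)^\dagger\widehat B^x_\alpha)_\alpha$ and $(\widehat C^y_\gamma(\widehat C^y_\gamma)^\dagger)_\gamma$ are POVMs. Let the players measure them, answering $a$ on outcome $\pm\delta_a$ and arbitrarily otherwise. They win the original game with probability $1-o(1)$. For a sufficiently small universal $\delta_0$, this exceeds $1/2$, so $\mathsf M$ halts. ∎

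### A.2 Proof of Theorem 5.2 (Fidelities encode operator equations)

**The table.** Add the equations $g\mathbf 1=g$ and $\mathbf 1g=g$ for every unknown. Choose $k\ge3$ larger than the number of terms in any linear equation. Pad those equations with zero coefficients so that their terms are indexed by $b=1,\dots,k-1$.

The table has a reference tuple $(\sigma_b)_{b=0}^{k-1}$ and a further $k$-tuple $(\rho_s)_s$ for each of the *columns* listed below. A column carries a probability vector $(c_b)_{b=0}^{k-1}$. Choose a real orthogonal matrix $O$ with algebraic entries and $O_{b0}=\sqrt{c_b}$. Prescribe zero within every tuple, and prescribe $F(\sigma_b,\rho_s)=|O_{bs}|$.

The remaining entries concern the leading states $\rho_0$ of the columns. We say that two columns *agree* when their entry is prescribed to be $\sum_b\sqrt{c_bc'_b}$.

1. There is a column $J$ with uniform $c$.
2. For each unknown or constant $g$ and each ordered pair $b\ne b'$, there is a column $[g]_{bb'}$, uniform on $\{b,b'\}$. Every $[\mathbf 1]_{bb'}$ agrees with $J$.
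3. For each equation $gh=f$ and each ordered triple of distinct indices $b,b',b''$, there is a column uniform on that triple. It agrees with $[g]_{bb'}$, $[h]_{b'b''}$, and $[f]_{bb''}$.
4. Each equation $\sum_ba_bg_b=0$ has two columns. The first is uniform and agrees with every $[g_b]_{b0}$. The second has $c_0=0$ and $c_b\propto a_b^2$, and it agrees with $J$. The entry between these two columns is zero.
5. The entry between $[g_*]_{10}$ and $[\mathbf 1]_{10}$ is $1-t$.

The size of this table depends only on the shape.

**Proof of (i).** Given a tight solution in $M_d$, assign unitaries $(u_b)_b$ to each column, with $u_b=I$ unless specified. For $[g]_{bb'}$, take $u_b=g$. In item 3, take $u_b=f$ and $u_{b'}=h$. For the first column of item 4, take $u_b=g_b$ for $b\ge1$. Define

$$
V_s=\sum_bO_{bs}|b\rangle\otimes u_b,\qquad\rho_s=V_sV_s^\dagger/d,\qquad\sigma_b=|b\rangle\langle b|\otimes I/d.
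$$

The $V_s$ are isometries with orthogonal ranges, and $F(\sigma_b,\rho_s)=|O_{bs}|$. Two leading states have fidelity

$$
\tau\Big(\Big|\sum_b\sqrt{c_bc'_b}\,u_b^\dagger u'_b\Big|\Big).
$$

For columns required to agree, $u_b^\dagger u'_b$ is constant on their common support. In item 4 the sum vanishes, and in item 5 it equals $I-e$. All entries are therefore correct.

**Proof of (ii).** Take a sequence of $\varepsilon_n$-realizations with $\varepsilon_n\to0$.

*Step 1: A limiting trace.* Each matrix $[O_{bs}^2]$ is doubly stochastic. Lemma 3.4 therefore supplies one operator $\Omega_n$ and, for every tuple, a POVM satisfying (3.1).

Let $\mathcal U$ be the universal unital $C^*$-algebra generated by one $k$-outcome POVM per tuple. These POVMs define representations $\pi_n$ of $\mathcal U$. We have $\|[\pi_n(a),\Omega_n]\|_2\to0$ for the generators, and hence for all $a\in\mathcal U$. Along a subsequence, the states $\operatorname{Tr}[\Omega_n^2\pi_n(\cdot)]$ converge to a state $\tau$ satisfying

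$$
\tau(ab)=\lim_n\operatorname{Tr}[\Omega_n\pi_n(a)\Omega_n\pi_n(b)]. \tag{A.4}
$$

In particular, $\tau$ is a trace. It is faithful on the quotient $\mathcal A$ of $\mathcal U$ by the ideal $\{a:\tau(a^\dagger a)=0\}$. By (3.1), the generators become projections of trace $1/k$ in $\mathcal A$.

Suppose that the table prescribes $\lambda$ for a pair with limiting projections $P,Q$. We claim that

$$
k\tau(PQ)\le\lambda\le k\tau(|PQ|). \tag{A.5}
$$

The first inequality is the limit of $F_H\le F$. For the second, let $Z_n$ be the product of the two POVM elements. By (3.1), the fidelity is $k\|\Omega_nZ_n\Omega_n\|_1+o(1)$. Polar decomposition and Hölder's inequality give

$$
\|\Omega_nZ_n\Omega_n\|_1^2\le\operatorname{Tr}[\Omega_n^2|Z_n^\dagger|]\operatorname{Tr}[\Omega_n^2|Z_n|].
$$

Both factors tend to $\tau(|PQ|)$, proving (A.5).

*Step 2: Coordinates.* Let $E_b$ be the reference projections, and let $Q$ be the leading projection of a column. By (A.5) and Cauchy–Schwarz,

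$$
c_b\le\big(k\tau(|E_bQ|)\big)^2\le k\tau(E_bQ).
$$

Both ends sum to one over $b$, so equality holds throughout. The equality case, applied to $|E_bQ|$ and to $|QE_b|$, gives

$$
QE_bQ=c_bQ,\qquad E_bQE_b=c_bE_b. \tag{A.6}
$$

Write $J$ also for the leading projection of the column $J$. By (A.6), the elements $kE_bJE_{b'}$ are matrix units. Thus $\mathcal A=M_k\otimes\mathcal N$, where $\mathcal N\cong E_0\mathcal AE_0$ has normalized trace $\tau_{\mathcal N}$, and every entry of $J$ is $I/k$.

Choose $b_0$ with $c_{b_0}>0$, and let $V$ be the $b_0$-th block column of $Q$ divided by $\sqrt{c_{b_0}}$. Equation (A.6) shows that $Q=VV^\dagger$ and $V_b=\sqrt{c_b}\,u_b$, with unitaries $u_b\in\mathcal N$. For two columns, (A.5) becomes

$$
\tau_{\mathcal N}(|Z|^2)\le\lambda\le\tau_{\mathcal N}(|Z|),\qquad Z:=\sum_b\sqrt{c_bc'_b}\,u_b^\dagger u'_b. \tag{A.7}
$$

*Step 3: The equations.* If two columns agree, (A.7) forces equality in the triangle inequality for $Z$ in $L^2(\tau_{\mathcal N})$. Hence $u_b^\dagger u'_b$ is constant on their common support. Equivalently, the two columns have the same ratios $u_bu_{b'}^\dagger$ there.

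Let $g_{bb'}$ be the ratio of $[g]_{bb'}$. Items 2 and 3 give

$$
\mathbf 1_{bb'}=I,\qquad g_{bb'}h_{b'b''}=f_{bb''}\quad\text{for each equation }gh=f.
$$

The added equations let us change either index of $g_{bb'}$ while keeping the indices distinct. Since $k\ge3$, these moves connect all ordered pairs. The common value of the $g_{bb'}$ defines $g\in\mathcal N$, and all multiplicative equations hold.

In item 4, the first column has $u_b=g_bu_0$, and the second has constant $u'_b$ on its support. Since $\lambda=0$, we get $Z=0$, and hence $\sum_ba_bg_b=0$. In item 5, $Z=u_0^\dagger(I-e)u'_0$, so (A.7) gives $\tau_{\mathcal N}(e)\ge t$. We have a solution.

*Step 4: Colourings in corners.* A corner of $\mathcal N$ is also a corner $p\mathcal Ap$. Given a colouring there, add $I-p$ to the first element of each PVM.

These PVMs lift to POVMs in $\mathcal U$. To see this, take positive lifts $a_s$, conjugate them by $\max(\sum_sa_s,1)^{-1/2}$, and add the remaining deficit to one outcome. Lift $p$ to a self-adjoint element $\tilde p$.

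Let both players use the images of the lifted POVMs under $\pi_n$, with shared state the normalization of $\pi_n(\tilde p)\Omega_n$. By (A.4), their answer probabilities converge to $\tau(pP^u_spP^v_t)/\tau(p)$. This vanishes for all losing answers. ∎

### A.3 Proof of Proposition 5.3 (One shape for all graphs)

We have $\theta_{j+1}=7\theta_j-2i_j$, and $\theta_j$ lies in the interval

$$
\mathcal I_{i_j},\qquad\text{where }\mathcal I_i:=\big[2i/7,(2i+1)/7\big].
$$

These four intervals are disjoint, so $\theta_j$ determines all digits from position $j$ onward. The digit sequence has least period $N$. Indeed, the zeros force any period to be a whole number of rows, and the digit $1$ is in a different position in each row. Hence $\theta_0,\dots,\theta_{N-1}$ are distinct.

Given a colouring in $M_d$, put $P^n_s:=P^0_s$ and work on $\mathbb C^N\otimes\mathbb C^d$. Let $X$ be the shift $|j\rangle\mapsto|j+1\rangle$, and define

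$$
Y=X^{n+1},\quad e=|0\rangle\langle0|,\quad D=\sum_j\theta_j|j\rangle\langle j|,\quad B_i=\sum_{j:i_j=i}|j\rangle\langle j|,
$$

all acting on the first factor. Put

$$
P_s=\sum_j|j\rangle\langle j|\otimes P^{x(j)}_s,\qquad Q_s=\sum_j|j\rangle\langle j|\otimes P^{y(j)}_s.
$$

These operators satisfy (5.1)–(5.4), with $\tau(e)=1/N$.

Conversely, take a solution in $\mathcal N$. By (5.2), we have $0\le(7D-2iI)B_i\le B_i$. Thus $B_i$ is the spectral projection of $D$ for $\mathcal I_i$. Put $e_j:=X^jeX^{-j}$. Induction using (5.2) and (5.4) gives

$$
De_j=\theta_je_j,\qquad B_{i_j}e_j=e_j.
$$

The projections $e_0,\dots,e_{N-1}$ are therefore orthogonal. Their total trace is at least one, so they sum to $I$ and are the spectral projections of $D$. They consequently commute with $P_s$ and $Q_s$.

By (5.4), $YeY^\dagger\le e_{n+1}$. These projections have equal traces and so are equal. Since $X$ and $Y$ commute, the unitary $U_{xy}:=X^xY^y$ conjugates $e$ to $e_{x+(n+1)y}$. For $0\le x,y<n$, we obtain PVMs in $e\mathcal Ne$:

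$$
P^{xy}_s:=U_{xy}^\dagger P_sU_{xy}\,e,\qquad Q^{xy}_s:=U_{xy}^\dagger Q_sU_{xy}\,e.
$$

The first is independent of $y$, because $[Y,P_s]=0$. The second is independent of $x$ by the first equation of (5.3), since the digit $0$ occurs only at the end of a row. Denote them by $P^x_s$ and $Q^y_s$.

The second equation of (5.3), at $x=y$, gives $P^x_s=Q^x_s$. The third gives $P^x_sQ^y_s=0$ when $x\sim y$. Thus $(P^x_s)$ is a colouring. ∎

### A.4 Proof of Theorem 6.1 (Non-closure)

Consider sixteen states $\rho^\ell_\pm$, $0\le\ell\le7$, leaving any further states unconstrained. Require

$$
F(\rho^\ell_+,\rho^\ell_-)=0\quad(0\le\ell\le7),\qquad F(\rho^\ell_s,\rho^7_t)=1/\sqrt2\quad(\ell\le6;\ s,t=\pm). \tag{A.8}
$$

Define

$$
f_{\ell m}:=\tfrac12\sum_{s=\pm}F(\rho^\ell_s,\rho^m_s),\qquad f'_{\ell m}:=\tfrac12\sum_{s=\pm}F(\rho^\ell_s,\rho^m_{-s}).
$$

For a parameter $c\in[2/5,3/5]$, require also that, for $1\le m\le6$ and distinct $i,j\in\{1,\dots,5\}$,

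$$
f_{0m}+f'_{0m}=1,\quad f_{0i}=\tfrac45,\quad f_{ij}=\tfrac35,\quad f_{06}=1-c,\quad f_{i6}=\tfrac45-c+\tfrac25\sqrt c. \tag{A.9}
$$

We show that these equations are solvable exactly when $c$ is rational.

*Necessity.* By Lemma 3.4, $\omega:=(\rho^\ell_++\rho^\ell_-)/2$ is independent of $\ell$. Restrict to its support. Then $\rho^\ell_\pm=2\Pi^\ell_\pm\omega$ for binary PVMs commuting with $\omega$. The functional $\tau=\operatorname{Tr}[\omega\,\cdot\,]$ is a faithful trace on the algebra they generate, and

$$
F(\rho^\ell_s,\rho^m_t)=2\tau(|\Pi^\ell_s\Pi^m_t|).
$$

For projections, $\tau(|PQ|)\ge\tau(PQ)$, with equality exactly when $P$ and $Q$ commute. The first equation of (A.9) therefore makes $\Pi^0_\pm$ commute with $\Pi^m_\pm$ for $m\le6$. Define projections $E_m:=\Pi^0_+\Pi^m_-+\Pi^0_-\Pi^m_+$, so that $E_0=0$. Then

$$
f_{\ell m}=\tau(|E_\ell E_m|)+\tau(|(I-E_\ell)(I-E_m)|)=1-\tau(E_\ell)-\tau(E_m)+2\tau(|E_\ell E_m|). \tag{A.10}
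$$

The second equality can be checked on the one- and two-dimensional blocks of a pair of projections.

Now (A.9) says that $E_1,\dots,E_5$ are orthogonal and sum to $I$, that $\tau(E_6)=c$, and that $\tau(|E_6E_i|)=\sqrt c/5$. Consequently,

$$
\sum_{i=1}^5\tau\big((|E_6E_i|-\sqrt c\,E_i)^2\big)=c-2c+c=0.
$$

Thus $E_iE_6E_i=cE_i$. Summing the ordinary traces gives $\operatorname{rank}E_6=c\operatorname{rank}\omega$, so $c$ is rational.

*Sufficiency.* For every rational $\alpha\in[(5-\sqrt5)/2,(5+\sqrt5)/2]$, there are five finite-dimensional projections with $\sum_iP_i=\alpha I$ [KRS02]. Take $\alpha=1/c$. A direct sum over cyclic permutations makes their ranks equal.

On $\bigoplus_i\operatorname{ran}P_i$, let $E_1,\dots,E_5$ be the coordinate projections. Let $E_6$ be the range projection of the isometry $v\mapsto\sqrt c\,(P_iv)_i$. Then $E_iE_6E_i=cE_i$. With $E_0=0$, take states proportional to

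$$
\Pi^m_+=(I-E_m)\oplus E_m,\qquad\Pi^m_-=E_m\oplus(I-E_m),\qquad\Pi^7_\pm=|\pm\rangle\langle\pm|\otimes I.
$$

They satisfy (A.8) by the computation used for (4.2), and they satisfy (A.9) by (A.10).

Let rational values of $c$ tend to an irrational value. A subsequence of the corresponding fidelity matrices converges to a matrix satisfying the limiting equations, which cannot belong to $\mathcal F_r$. Finally, if $\mathcal F_r$ were semialgebraic, the set of admissible $c$ would be semialgebraic as well. That set is $\mathbb Q\cap[2/5,3/5]$, a contradiction. ∎

### A.5 Proof of Theorem 6.2 (Density operators and general states)

We use the computability argument by which [JNV+20] separates tensor-product from commuting-operator correlations.

Consider the group with one generator $U_v$ of order three for each vertex and no other relations. By the GNS construction, $G$ has a colouring in some tracial algebra exactly when this group has a normalized, positive definite, conjugation-invariant function $\chi$ with

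$$
\operatorname{Re}\chi(U_u^{-1}U_v)=-\tfrac12\qquad(u\sim v).
$$

If no such function exists, compactness shows that finitely many of these conditions are inconsistent. Tarski's algorithm detects this. The graphs with no colouring in any tracial algebra are therefore recursively enumerable. Since halting machines give colourable graphs, there must be a non-halting $\mathsf M$ for which $G_{\mathsf M}$ has a colouring in a tracial algebra $\mathcal N$.

Define $V^v_s,Q_b\in M_3\otimes\mathcal N$ by (4.1), and take the states $\rho^v_s=3\tau(V^v_s\,\cdot\,)$ and $\sigma_b=3\tau(Q_b\,\cdot\,)$. If a projection $P$ satisfies $\varphi(P)=1$, then Cauchy–Schwarz gives $F(\varphi,\psi)^2\le\psi(P)$. This proves the zero entries of $T_{1/2}(G_{\mathsf M})$ and the bound $F(\rho^v_s,\sigma_b)\le1/\sqrt3$.

By (4.2), the vectors $3V^v_sQ_b$ and $\sqrt3\,Q_b$ in $L^2(\tau)$ induce $\rho^v_s$ and $\sigma_b$, and their inner product is $1/\sqrt3$. These states therefore satisfy the table exactly.

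By Theorem 2.1 and Proposition 4.2, the same table has positive distance from all finite-dimensional fidelity matrices. Convex separation gives a rational linear inequality that holds for those matrices and is violated by the table. By finite-rank approximation and continuity of fidelity, the inequality holds for density operators on every Hilbert space. ∎
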